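# Convergence of Apprenticeship Learning via the Parallelogram Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the algorithm of Abbeel and Ng (2004), which learns to act in a Markov decision process from an expert whose reward is an unknown linear function of known features. Their main theorem bounds the number of iterations of its two versions, max-margin and projection. We prove this theorem in a few lines by applying the parallelogram law to two consecutive reward vectors. The proof uses no duality, no step sizes and no result from convex optimization. It gives the known improved form of the bound, without the logarithmic factor. We also derive the original sample complexity bound, including the case in which no policy attains the empirical feature expectations.

## 1. Introduction

Solving a Markov decision process (MDP) requires a reward function, and for many tasks it is easier to supply demonstrations. Abbeel and Ng (2004) showed that demonstrations suffice when the reward is linear in $k$ known features. Their algorithm repeatedly proposes a reward under which the expert outperforms the learner, and then solves the MDP for that reward. With discount factor $\gamma$, they proved that the expert's advantage, or *margin*, falls to $\epsilon$ within

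$$O\left(\frac{k}{(1-\gamma)^2\epsilon^2}\log\frac{k}{(1-\gamma)\epsilon}\right) \tag{1}$$

iterations, for both the max-margin and the projection version.

Existing proofs follow a mixture of policies as it approaches the expert. The original one computes a projection, estimates a contraction factor, and checks that the projected point is again a mixture. Ambainis and Lim (2025) extend this calculation to approximate MDP solvers. The simplest treatment we know is that of Zahavy et al. (2020). They identify the projection version with the method of Frank and Wolfe (1956) and invoke its convergence theorem (Jaggi, 2013), which also removes the logarithm. Zahavy et al. (2021) observe that the max-margin version is the fully corrective variant of that method. Short analyses are also known for the related nearest-point methods of von Neumann (Dantzig, 1992) and Gilbert (1966), and for the normalized perceptron; see Ramdas and Peña (2014). To cover the max-margin version, all these routes need a duality step that converts the best margin and its direction into a nearest point of a convex hull.

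The argument closest to ours comes from online classification. Li and Long (2002) bound the mistakes of a max-margin learner, and of a relaxation of it, by writing the hypothesis as the shortest vector in a convex set. A mistake forces this vector to move, and the geometry of nearest points then forces its squared length, the inverse squared margin, to grow. We borrow this potential and the observation that the hypothesis must move. (Ho-Nguyen et al., 2025, give a recent analysis of such learners through dual certificates.)

In this paper, we work directly with two consecutive unit reward vectors. Their *difference* is long, because the newest policy matches or beats the expert under the first reward and loses under the second. Their *sum* is therefore short. But the sum is itself a reward on which the expert does well, and since it cannot beat the previous best margin, the margin must have dropped. This use of the parallelogram law is familiar from the textbook proof of the Hilbert projection theorem. The rate is not new. Our contribution is to observe that this one identity takes us from the definitions of both versions to the theorem.

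## 2. Preliminaries

We use the setting of Abbeel and Ng (2004). An MDP\R is a finite-state MDP with an initial-state distribution and a discount factor $\gamma\in[0,1)$, but no reward. Given features $\phi:S\to[0,1]^k$, a policy $\pi$ has **feature expectations**

$$\mu(\pi)=E\Big[\sum_{h=0}^\infty\gamma^h\phi(s_h)\,\Big|\,\pi\Big].$$

Its value under the reward $w\cdot\phi$ is $w\cdot\mu(\pi)$. A *mixture* draws one policy at random at the start and follows it forever, so its feature expectations are the corresponding convex combination. Let $M$ be the set of feature expectations of policies and their mixtures.

The expert $\pi_E$ need not be optimal for any reward. We write $\mu_E=\mu(\pi_E)\in M$, and let $\hat\mu_E$ be the average of $\sum_h\gamma^h\phi(s_h)$ over $m$ independent expert trajectories. Both $M$ and $\hat\mu_E$ lie in the cube $[0,\frac1{1-\gamma}]^k$, whose diameter is

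$$\Delta=\frac{\sqrt k}{1-\gamma}.$$

Unmarked norms are Euclidean. As in the original analysis, the MDP solver returns an optimal policy, and the feature expectations of the learner's policies are computed exactly.

## 3. Algorithm

The algorithm takes a target $z$ in the cube, normally $\mu_E$ or $\hat\mu_E$, and a threshold $\tau>0$. For each policy $\pi_j$ that it finds, we write

$$\mu_j=\mu(\pi_j),\qquad x_j=z-\mu_j,\qquad\text{so that }\|x_j\|\le\Delta.$$

The **max-margin** version is as follows.

1. Choose any policy $\pi_0$, and let $i=1$.
2. Let $t_i=\max_{\|w\|\le1}\min_{j<i}w\cdot x_j$, with maximizer $w_i$.
3. Stop if $t_i\le\tau$.
4. Find an optimal policy $\pi_i$ for the reward $w_i\cdot\phi$, increase $i$ by one, and return to step 2.

We count iterations by the number $n$ of executions of step 4. The output $\tilde\pi$ is a mixture of $\pi_0,\dots,\pi_n$ whose feature expectations are nearest to $z$.

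By scaling, step 2 says that

$$\min_{j<i}v\cdot x_j\le t_i\|v\|\quad\text{for every }v\in\mathbb R^k. \tag{2}$$

In particular, $\|w_i\|=1$ whenever $t_i>0$. Step 4 says that

$$w_i\cdot(\mu-\mu_i)\le0\quad\text{for every }\mu\in M. \tag{3}$$

### 3.1. The projection version

The **projection** version changes step 2 to

$$w_i=z-\bar\mu_{i-1},\qquad t_i=\|w_i\|.$$

Here $\bar\mu_0=\mu_0$, and $\bar\mu_i=(1-\lambda_i)\bar\mu_{i-1}+\lambda_i\mu_i$ is the orthogonal projection of $z$ onto the line through $\bar\mu_{i-1}$ and $\mu_i$. (If these two points coincide, read "line" as that point.) Equivalently, $w_{i+1}$ is the foot of the perpendicular from the origin to the line through $w_i$ and $x_i$. Eq. (3) still holds, and in both versions $t_1=\|x_0\|\le\Delta$.

The output is $\tilde\pi=\bar\pi_n$, where $\bar\pi_0=\pi_0$, and $\bar\pi_i$ follows $\pi_i$ with probability $\min(\lambda_i,1)$ and $\bar\pi_{i-1}$ otherwise. This running mixture is taken from Zahavy et al. (2020). We truncate $\lambda_i$ only in the mixture, so the iteration itself is exactly that of Abbeel and Ng.

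## 4. Theoretical results

We first state the main theorem. It implies the bound (1), which is Theorem 1 of Abbeel and Ng (2004).

**Theorem 1.** *Fix an MDP\R, features $\phi:S\to[0,1]^k$, and $\epsilon>0$. Run either version with threshold $\epsilon$ and target $\mu_E$, or any other target in $M$. Then it stops after at most*

$$\frac{4k}{(1-\gamma)^2\epsilon^2}$$

*iterations.*

When the target is estimated from demonstrations, it may fall outside $M$. The next result allows for this, with the same number of trajectories as their Theorem 2.

**Theorem 2.** *Fix an MDP\R, features $\phi:S\to[0,1]^k$, $\epsilon>0$ and $\delta\in(0,1)$, and let*

$$m\ge\frac{2k}{(\epsilon(1-\gamma))^2}\log\frac{2k}{\delta}.$$

*Run either version with target $\hat\mu_E$ and threshold $\tau=(3-1/\sqrt k)\,\epsilon/4$. With probability at least $1-\delta$, it stops after $O\big(k/((1-\gamma)^2\epsilon^2)\big)$ iterations, and its output satisfies*

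$$|w^*\cdot\mu(\tilde\pi)-w^*\cdot\mu_E|\le\epsilon\quad\text{for all }w^*\text{ with }\|w^*\|_1\le1.$$

The original statement leaves the threshold implicit. Its printed proof uses $\epsilon/2$ and assumes $\hat\mu_E\in M$; the general case is deferred to a longer version, which we have not consulted. Our proofs also cover the printed setting. There Theorem 1 gives termination, and our performance argument holds for every threshold between $\epsilon/2$ and the value above.

Appendix A contains both proofs.

## 5. Discussion and Conclusions

The proof of Theorem 1 consists of two inequalities read off from the algorithm, the parallelogram law, and a telescoping sum. Unlike the original proof, it never computes the projection, shows that $0\le\lambda_i\le1$, or estimates a contraction factor. Unlike the Frank–Wolfe route, it needs no descent lemma, step-size schedule or solution of an error recurrence. It also avoids the duality step that both need for the max-margin version.

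The saving over an adaptation of Li and Long's argument is smaller: we dispense with the shortest-vector reformulation and its optimality condition. The price is the constant 4, which their argument, like Dantzig's, would replace by 1. The Frank–Wolfe bound used by Zahavy et al. (2020) has the same constant as ours.

Optimality of $\pi_i$ enters the proof at only one point, so errors are easy to accommodate. For example, suppose the solver is suboptimal by at most $\rho<\epsilon$ on rewards with $\|w\|=1$. Then the calculation leading to Eq. (8) below shows that Theorem 1 holds with the bound $4\Delta^2/(\epsilon-\rho)^2$.

## A. Proofs of Theorems

For two consecutive iterations with positive margins $t=t_i$ and $t'=t_{i+1}$, let $u$ and $u'$ be the unit vectors along $w_i$ and $w_{i+1}$.

**Lemma 3.** *In both versions, and for any target,*

$$t'\le u'\cdot x_i\qquad\text{and}\qquad 2t'\le t\,\|u'+u\|. \tag{4}$$

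*Proof.* In the max-margin version, $u'\cdot x_j\ge t'$ for all $j\le i$. Also $u\cdot x_j\ge t\ge t'$ for all $j<i$, since an extra point cannot raise the best margin. By Eq. (2),

$$2t'\le\min_{j<i}\,(u'+u)\cdot x_j\le t\,\|u'+u\|.$$

In the projection version, $t'u'$ is the foot of the perpendicular to the line through $w_i$ and $x_i$. Hence $u'\cdot x_i=u'\cdot w_i=t'$ and $u\cdot w_i=t\ge t'$, so

$$2t'\le(u'+u)\cdot w_i\le t\,\|u'+u\|.\qquad\square$$

**Proof of Theorem 1.** Suppose $t_1,\dots,t_n>\epsilon$, and let $1\le i<n$. Since $z\in M$, Eq. (3) gives $u\cdot x_i\le0$. Thus, by Lemma 3,

$$t'\le(u'-u)\cdot x_i\le\Delta\|u'-u\|. \tag{5}$$

The parallelogram law, with Eqs. (4) and (5), gives

$$4=\|u'+u\|^2+\|u'-u\|^2\ge\frac{4t'^2}{t^2}+\frac{t'^2}{\Delta^2},
\qquad\text{that is,}\qquad
\frac1{t_{i+1}^2}\ge\frac1{t_i^2}+\frac1{4\Delta^2}. \tag{6}$$

Summing over $i$ and using $t_1\le\Delta$, we get $1/\epsilon^2>1/t_n^2\ge n/(4\Delta^2)$. So $n<4\Delta^2/\epsilon^2$. $\square$

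**Proof of Theorem 2.** Hoeffding's inequality (1963) states that the average of $m$ independent variables in $[0,L]$ differs from its mean by more than $a$ with probability at most $2\exp(-2ma^2/L^2)$. Apply it to each coordinate of $\hat\mu_E$, with $L=1/(1-\gamma)$ and $a=\epsilon/(2\sqrt k)$. By the union bound, with probability at least $1-\delta$ the error $e=\hat\mu_E-\mu_E$ satisfies

$$\|e\|_\infty\le\frac{\epsilon}{2\sqrt k},\qquad\text{and hence}\qquad\|e\|\le\rho:=\frac\epsilon2\le\tau. \tag{7}$$

We assume this from now on. It suffices to bound $n$ and to show that $\|\mu_E-\mu(\tilde\pi)\|_\infty\le\epsilon$.

*Termination.* Eq. (3) with $\mu=\mu_E$ gives $u\cdot x_i\le u\cdot e\le\rho$. So when $t'>\tau$, Eq. (5) becomes

$$(1-\rho/\tau)\,t'<t'-\rho\le\Delta\|u'-u\|.$$

If $\tau>\rho$, the proof of Theorem 1 applies with $\Delta/(1-\rho/\tau)$ in place of $\Delta$ and $\tau$ in place of $\epsilon$. It yields

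$$n\le\frac{4\Delta^2}{(\tau-\rho)^2}. \tag{8}$$

For $k\ge2$ we have $\tau-\rho>\epsilon/14$, so $n=O(\Delta^2/\epsilon^2)$. For $k=1$, having $t_1,t_2>\tau$ would force $u'\ne u$ and hence $u'=-u$, contradicting Eq. (4). So $n\le1$, and $n=0$ unless $\Delta>\epsilon/2$.

*Performance of the max-margin version.* The vector $p=z-\mu(\tilde\pi)$ is the shortest one in the convex hull of $x_0,\dots,x_n$. We have $p\cdot x_j\ge\|p\|^2$ for each $j$, since otherwise a small step toward $x_j$ would shorten $p$. Eq. (2) now gives $\|p\|^2\le t_{n+1}\|p\|$, so $\|p\|\le\tau$. Therefore

$$\|\mu_E-\mu(\tilde\pi)\|_\infty=\|p-e\|_\infty\le\tau+\frac{\epsilon}{2\sqrt k}\le\epsilon.$$

*Performance of the projection version.* For $1\le i\le n$ we have $w_i\cdot x_i\le\rho\|w_i\|<\|w_i\|^2$, so

$$\lambda_i=\frac{w_i\cdot(w_i-x_i)}{\|w_i-x_i\|^2}>0.$$

If $z\in M$, then $w_i\cdot x_i\le0$, which gives $\lambda_i\le1$ and $\mu(\tilde\pi)=\bar\mu_n$. Then $\|z-\mu(\tilde\pi)\|\le\tau$ and we finish as above. (In this case the mixture nearest to $z$ works equally well.)

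In general, we must allow for steps with $\lambda_i>1$. Let

$$B=\{b:\ b\cdot(b-e)\le0\}$$

be the ball with center $e/2$ and radius $\|e\|/2$. By Eq. (7), every $b\in B$ has

$$\|b\|_\infty\le\frac{\epsilon}{4\sqrt k}+\frac\epsilon4\le\epsilon-\tau.$$

Put $r_i=\mu_E-\mu(\bar\pi_{i-1})$. We claim that for each $1\le i\le n+1$, either

- (a) $w_i-r_i\in B$, or
- (b) $i=n+1$ and $-r_i\in B$.

Since $\|w_{n+1}\|\le\tau$, either alternative at $i=n+1$ gives $\|r_{n+1}\|_\infty\le\epsilon$, as required.

For $i=1$ we have $w_1-r_1=e\in B$. Suppose (a) holds for some $i\le n$. Drop the index $i$, use primes for $i+1$, and let $y=\mu_E-\mu_i=x-e$. Then $w'=(1-\lambda)w+\lambda x$, and $y\cdot w\le0$ by Eq. (3).

If $\lambda\le1$, then $r'=(1-\lambda)r+\lambda y$. So $w'-r'=(1-\lambda)(w-r)+\lambda e\in B$, and (a) holds at $i+1$.

If $\lambda>1$, then $r'=y$, and $x$ lies strictly between $w$ and $w'$. Since $w'\cdot(w'-x)=0$,

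$$(w'-y)\cdot(w'-y-e)=(w'-y)\cdot(w'-x)=y\cdot x-y\cdot w'.$$

If this is nonpositive, (a) again holds at $i+1$. Otherwise the inner product with $y$ decreases along the segment from $w$ to $w'$, so

$$y\cdot w'<y\cdot x<y\cdot w\le0.$$

Then $(-y)\cdot(-y-e)=y\cdot x<0$, so $-r'\in B$. Moreover,

$$\|w'\|^2=w'\cdot x=w'\cdot y+w'\cdot e\le\rho\|w'\|.$$

Thus $t_{i+1}\le\rho\le\tau$, the algorithm stops, and (b) holds at $i+1$. $\square$
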